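# Treatment Choice, Mean Square Regret and Non-Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitagawa, Lee and Qiu (2023) show that a logistic rule is minimax for mean square regret when the treatment effect lies within $k$ of the mean of a Gaussian signal. We ask how much can be gained when the signal is not Gaussian. Suppose the noise has a known density with mean zero, finite variance $\sigma^2$ and a characteristic function without real zeros. We prove that the minimax risk is $(k^2+\sigma^2)/4+o(1)$ as $k\to\infty$, and that their rule attains this value. Hence no rule improves on it to this order, however large the Fisher information $J$ of the noise. Their method of proof does not extend. The hardest one-dimensional subproblem has value $(k^2+1/J)/4+o(1)$, so within this class it is as hard as the full problem for large $k$ only under Gaussian noise. The lower bound comes from a connection between treatment choice and unbiased estimation that holds in every dominated experiment.

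## 1 Introduction

A planner who extrapolates from an experiment faces two sources of error. The experimental effect is estimated with noise, and it may differ from the effect in the population to be treated. In the framework of Manski (2004), both enter a single number, the minimax risk. How much of this number is due to sampling error, and which feature of the sampling distribution determines that part?

Kitagawa, Lee and Qiu (2023), henceforth KLQ, solve the Gaussian case under the mean square regret criterion of Kitagawa, Lee and Qiu (2022). Their planner observes $Y\sim N(\theta,\sigma^2)$ and knows that the target effect lies in $[\theta-k,\theta+k]$. They show that a logistic function of $Y/\sigma$ is minimax, that a one-dimensional subproblem is as hard as the whole problem, and that a two-point prior is least favorable.

Among distributions with a given variance, the normal has the smallest Fisher information. One might therefore expect a planner who knows that the noise is, say, Laplace to do better by repeating the analysis of KLQ with the correct likelihood. We show that this expectation fails when the identified set is wide.

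Let $V(k)$ denote the minimax mean square regret. A planner who knew $\theta$ would still face a worst-case risk of $k^2/4$, so we call $V(k)-k^2/4$ the *cost of sampling error*. Our first result is that, in every dominated experiment,

$$
\liminf_{k\to\infty}\,\{4V(k)-k^2\}\ \ge\ \inf_{T\text{ unbiased for }\theta}\ \sup\,\{\operatorname{Var}(T)-2\theta^2\}, \tag{1.1}
$$

where the supremum runs over the sampling distributions. The limit exists and equals the right-hand side whenever some unbiased estimator has uniformly integrable squared errors. Unbiasedness is not imposed on the planner. It arises because Nature can turn a bias $b$ into additional risk of order $k|b|$.

We then study a scalar signal whose noise has a known density with mean zero, finite variance and a characteristic function without real zeros. Table 1 summarizes the findings.

| Noise | Hardest one-dimensional subproblem | Full problem |
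|---|---|---|
| Gaussian (implied by KLQ) | $\sigma^2$ | $\sigma^2$ |
| Non-Gaussian (this paper) | $1/J<\sigma^2$ | $\sigma^2$ |

*Table 1: Four times the cost of sampling error, in the limit $k\to\infty$, for a scalar signal under the conditions just stated.*

The rule of KLQ attains the last column without any modification. The hardest subproblem understates the cost by the factor $\sigma^2J$, which is 2 for Laplace noise and is unbounded over the class. For positive non-Gaussian densities in the class, a strict gap remains when the planner sees an independent sample of any fixed size. For a scalar signal whose noise lacks some exponential moment, no fixed number of support points in Nature's prior closes the gap. An example shows that the condition on the characteristic function cannot be dropped.

Our work is related to the finite-sample analysis of mean regret with Gaussian signals by Stoye (2012), Yata (2021) and Montiel Olea, Qiu and Stoye (2023). The last paper uses completeness to study admissibility and derives a truncated linear rule, which our upper-bound construction resembles. The subproblem method comes from Donoho (1994) and was brought to treatment choice by Yata (2021). Montiel Olea, Qiu and Stoye (2026) justify Gaussian rules for non-Gaussian data by letting the sample grow while the identified set shrinks. We instead hold the experiment fixed.

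The closest precedent for the role of unbiasedness is Manski (2007). In a missing-data problem with mean regret, he shows that an unbiased estimate of the population-optimal allocation is sufficient for optimality. Here approximate unbiasedness is necessary, and variance determines the risk. The right-hand side of (1.1) is a penalized version of the minimum-variance problem of Barankin (1949). Limits of estimators with vanishing bias are studied by Doss and Sethuraman (1989) and Liu and Brown (1993). The role of zeros of the characteristic function in unbiased estimation is classical (Bondesson, 1975; Mattner, 1993).

Section 2 describes the problem, Section 3 states the results, and Section 4 concludes. Proofs are in the two appendices.

## 2 Setup

The planner observes data $X\sim P_\omega$, where $\omega\in\Omega$ and the family $\{P_\omega\}$ is dominated by a $\sigma$-finite measure. The experimental treatment effect is $\theta=\theta(\omega)\in\mathbb R$. The target effect $\tau$ is known only to satisfy $|\tau-\theta|\le k$, so the parameter space is

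$$
\Theta_k=\{(\omega,\tau):\ \omega\in\Omega,\ |\tau-\theta(\omega)|\le k\}.
$$

A rule $\delta$ is a measurable map from the data to a treatment fraction in $[0,1]$. Its mean square regret is

$$
R(\delta;\omega,\tau)=\tau^2\,\mathbb E_\omega\big[(\mathbf 1\{\tau\ge0\}-\delta)^2\big].
$$

For $S\subseteq\Theta_k$, let $\operatorname{val}(S)=\inf_\delta\sup_S R$. The minimax risk is $V(k)=\operatorname{val}(\Theta_k)$.

Call a statistic $T$ *unbiased* if $\mathbb E_\omega T^2<\infty$ and $\mathbb E_\omega T=\theta(\omega)$ for all $\omega$. Define

$$
U=\inf_{T\text{ unbiased}}\ \sup_{\omega\in\Omega}\,\{\operatorname{Var}_\omega T-2\theta(\omega)^2\}\in(-\infty,\infty], \tag{2.1}
$$

with $U=\infty$ if there is no unbiased statistic. The general upper bound uses the following condition.

**Condition P.** There is an unbiased $\tilde\theta$ such that

$$
r(t):=\sup_\omega\mathbb E_\omega\big[(\tilde\theta-\theta)^2\,\mathbf 1\{|\tilde\theta-\theta|>t\}\big]\to0\qquad\text{as }t\to\infty .
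$$

**Definition 2.1 (Location model).** The data are $Y_i=\theta+\varepsilon_i$ for $i=1,\dots,n$, with $\omega=\theta\in\mathbb R$. The $\varepsilon_i$ are independent with a known density $f$, mean zero and variance $\sigma^2<\infty$. When $n=1$ we write $Y=\theta+\varepsilon$.

In this model the sample mean satisfies Condition P. We write $\hat f(\xi)=\mathbb E e^{i\xi\varepsilon}$ for the characteristic function. The Fisher information is $J=\int (f')^2/f$ if $f$ is absolutely continuous and $J=\infty$ otherwise, with $1/\infty=0$.

KLQ study $n=1$ with Gaussian $f$. Their minimax rule is

$$
\delta^{\rm KLQ}_k(Y)=\frac{\exp(2a^*Y/\sigma)}{1+\exp(2a^*Y/\sigma)},\qquad a^*\in\arg\max_{0\le a\le \bar a}\,(a+k/\sigma)^2\rho(a), \tag{2.2}
$$

where $\bar a\approx1.23$ and $\rho(a)=\mathbb E[(1+e^{2aZ})^{-2}]$ for $Z\sim N(a,1)$. This rule is defined for any $f$, since it involves only $k$ and $\sigma$.

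**Remark 2.1.** All limits below hold the experiment fixed and let $k\to\infty$. In the location model, this is equivalent to fixing $k$ and shrinking the scale of the noise while keeping its shape. We do not let $n\to\infty$, and we do not claim that the remainders are uniform in $f$.

## 3 Minimax risk with a wide identified set

### 3.1 General experiments

Write a rule as $\delta=\frac12(1+T/k)$, and suppose its worst-case risk is at most $(k^2+c)/4$. Evaluating the risk at the two ends of the identified set gives, for each fixed $\omega$,

$$
\mathbb E_\omega T^2+2k\,|\mathbb E_\omega T-\theta|\ \le\ c+3\theta^2+o(1). \tag{3.1}
$$

A good rule must therefore encode a nearly unbiased estimator of $\theta$. This is required at every parameter value, including values far from $\theta=0$.

**Theorem 3.1.**

(i) *In every dominated experiment, $\liminf_{k\to\infty}\{4V(k)-k^2\}\ge U$. If $U<\infty$, the infimum in (2.1) is attained.*

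(ii) *If Condition P also holds, then $U<\infty$ and $V(k)=(k^2+U)/4+o(1)$.*

*Proof.* See Appendix A.

**Remark 3.1.** If there is no unbiased estimator, part (i) shows that $V(k)-k^2/4\to\infty$. This happens, for instance, when $\theta$ is the smaller of two unrestricted Gaussian means (see Hirano and Porter, 2012).

### 3.2 A scalar signal

**Theorem 3.2.** *Consider the location model with $n=1$.*

(i) *The rule (2.2) satisfies $\sup_{\Theta_k}R(\delta_k^{\rm KLQ};\theta,\tau)\le (k^2+\sigma^2)/4+o(1)$.*

(ii) *If $\hat f$ has no real zeros, then*

$$
V(k)=\frac{k^2+\sigma^2}{4}+o(1).
$$

*In that case, any rules $\delta_k$ with worst-case risk $V(k)+o(1)$ satisfy $k(2\delta_k-1)\to Y$ in $L^2(P_0)$.*

*Proof.* See Appendix A.

Part (ii) covers Laplace noise, logistic noise, and scale mixtures of centered normals with finite variance, such as Student's $t$ with more than two degrees of freedom. In each case, knowing the entire density is worth nothing beyond knowing $\sigma$, up to $o(1)$. Near-optimal rules must also be locally linear in the signal, even when the score is far from linear.

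**Remark 3.2 (Comparison with mean regret).** With Gaussian noise and mean regret, sampling error has no worst-case cost once $k\ge\sigma\sqrt{\pi/2}$ (Stoye, 2012). Mean regret depends on a rule only through its expectation, so the variance term in (2.1) has no counterpart there.

### 3.3 Hardest one-dimensional subproblem

In the location model, the subproblems of KLQ are the segments

$$
L(a,b)=\{(\theta,\tau)=s(a,b):\ s\in[-1,1]\},\qquad a\ge0,\quad |b-a|\le k .
$$

Let $H(k)=\sup_{a,b}\operatorname{val}(L(a,b))$. Clearly $H(k)\le V(k)$, and the verification step of the subproblem method consists of proving equality. KLQ prove it for every $k$ when $f$ is Gaussian. By sufficiency, their result covers every $n$.

**Theorem 3.3.** *Consider the location model with any fixed $n\ge1$.*

(i) *The hardest one-dimensional subproblem has value*

$$
H(k)=\frac14\Big(k^2+\frac1{nJ}\Big)+o(1).
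$$

(ii) *Suppose $\hat f$ has no real zeros. If $n\ge2$, suppose also that $f>0$ almost everywhere. Then $\lim_{k\to\infty}\{V(k)-H(k)\}$ is zero if $f$ is Gaussian and strictly positive otherwise.*

*Proof.* See Appendix A.

Under the conditions of part (ii), the identity $V\equiv H$ thus characterizes the normal distribution.

**Remark 3.3.** For $n=1$, $J<\infty$ and $\hat f$ without real zeros, the ratio of the true cost of sampling error to its cost in the hardest subproblem tends to $\sigma^2J$. This factor is unbounded. For the equal mixture of $N(0,1)$ and $N(0,s^2)$, we have $\hat f>0$ and $\sigma^2\ge1/2$, while $J\ge(\int|f'|)^2=4f(0)^2\to\infty$ as $s\to0$.

The next example shows what Nature does that a one-dimensional subproblem misses.

**Example 3.1 (Laplace noise).** Let $n=1$ and $f(y)=e^{-|y|}/2$, so that $\sigma^2=2$ and $J=1$. For $k\ge2$, let $\nu$ put mass $1-2/k$ at zero and spread mass $2/k$ as a standard exponential distribution. Nature draws $t$ with probability proportional to $(k+t)^{-2}\nu(dt)$ and chooses $(\theta,\tau)=\pm(t,t+k)$ with equal probabilities. Appendix A shows that this prior gives

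$$
4V(k)\ \ge\ k^2\,\frac{1-\frac{2}{k(k-1)}}{1-4k^{-2}+12k^{-3}}\ =\ k^2+2+O(1/k), \tag{3.2}
$$

whereas $4H(k)=k^2+1+o(1)$. Nature doubles the cost of sampling error by spreading probability of about $2/k$ over experimental effects away from zero.

**Example 3.2 (Zeros of $\hat f$ matter).** Let $n=1$, let $\phi$ be the standard normal density, and set

$$
f(y)=\frac{\phi(y)}{Q(y)},\qquad Q(y)=h\sum_{j\in\mathbb Z}\phi(y+jh).
$$

This is a smooth, positive, symmetric and non-Gaussian density. Appendix A shows that $U=1/J=1<\sigma^2$ for all small $h>0$. Both $V(k)$ and $H(k)$ then equal $(k^2+1)/4+o(1)$. Hence neither Theorem 3.2(ii) nor Theorem 3.3(ii) holds without the condition on $\hat f$.

### 3.4 Priors with finite support

One could try to restore the guess-and-verify approach by allowing more support points, placed anywhere in $\Theta_k$. Let

$$
V_m(k)=\sup\{\operatorname{val}(S):\ S\subseteq\Theta_k,\ 1\le|S|\le m\}.
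$$

This is an upper bound on the Bayes risk of every prior with at most $m$ support points.

**Theorem 3.4.** *Consider the location model with $n=1$, and suppose $\hat f$ has no real zeros. Suppose also that $\hat f'/\hat f$ is not a finite sum $\sum_jp_j(\xi)e^{ix_j\xi}$ with polynomials $p_j$ and real numbers $x_j$. This last condition holds whenever $\mathbb E e^{t|\varepsilon|}=\infty$ for some $t>0$. Then, for every $m$,*

$$
\limsup_{k\to\infty}\,\{4V_m(k)-k^2\}<\sigma^2 .
$$

*Proof.* See Appendix A.

For Laplace, logistic or finite-variance Student noise, the number of support points needed to come within $o(1)$ of the minimax risk therefore tends to infinity with $k$. For Gaussian noise, two points suffice at every $k$.

## 4 Conclusion

When the identified set is wide and Condition P holds, the cost of sampling error under mean square regret is the value of an unbiased estimation problem. For a scalar signal with finite noise variance and a characteristic function without real zeros, this value is governed by the variance and not by the Fisher information. The logistic rule of KLQ is then minimax up to a vanishing term, although its derivation from the hardest one-dimensional subproblem is valid for large $k$ only under normality. We have not found exact minimax rules for non-Gaussian noise at a fixed $k$. That problem remains open, as does the extension to identified sets whose width depends on $\theta$.

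## Appendix A: Proofs of main results

Throughout, $u=\theta/k$, $[x]=\max\{-1,\min\{1,x\}\}$ and $x_+=\max\{x,0\}$. Where an upper bound is proved only for $\tau\ge0$, the case $\tau<0$ follows by reversing all signs.

For probability densities $A$ and $B$, pointwise minimization gives

$$
\min_\delta\frac12\int\{A(1-\delta)^2+B\delta^2\}=\frac12\int\frac{AB}{A+B}=\frac{1-\Delta}{4},\qquad \Delta:=\frac12\int\frac{(A-B)^2}{A+B}. \tag{A.1}
$$

### Proof of Theorem 3.1

**Statement (i).** Let $c\in\mathbb R$. Suppose that, along some sequence $k\to\infty$, rules $\delta_k$ satisfy $4\sup R\le k^2+c+o(1)$. Put $T_k=k(2\delta_k-1)$ and fix $\omega$. For $k>|\theta|$, the risk at $\tau=\theta\pm k$ is $\frac14(1\pm u)^2\,\mathbb E_\omega(k\mp T_k)^2$. Hence

$$
\mathbb E_\omega(k\mp T_k)^2\le\frac{k^2+c+o(1)}{(1\pm u)^2}=k^2\mp2k\theta+3\theta^2+c+o(1).
$$

Expanding the square for both signs gives (3.1) for $T_k$. Thus $\mathbb E_\omega T_k\to\theta$ and $\limsup\mathbb E_\omega T_k^2\le c+3\theta^2$. Lemma B.1 gives $U\le c$, which proves the lower bound. The same lemma, applied to a minimizing sequence in (2.1), shows that a finite $U$ is attained.

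**Statement (ii).** Condition P gives $U\le r(0)<\infty$. Let $T$ attain $U$, and let $0<\lambda\le1/2$. The statistic $(1-\lambda)T+\lambda\tilde\theta$ is unbiased. By convexity, its variance is at most

$$
(1-\lambda)U+\lambda r(0)+(2-2\lambda)\theta^2 .
$$

Lemma B.2 gives $\limsup\{4V(k)-k^2\}\le(1-\lambda)U+\lambda r(0)$. Let $\lambda\to0$. ∎

### Proof of Theorem 3.2

**Statement (i).** Write the rule as $\frac12(1+\tanh\lambda Y)$ with $\lambda=a^*/\sigma$, and let $G(x)=(1-\tanh x)^2$.

*Step 1: the slope.* We have $4\rho(a)=\mathbb E\,G(a^2+aZ_0)$ for a standard normal $Z_0$. This function of $a$ is smooth and even, and it equals $1-a^2+O(a^4)$. Also, $\rho(a)$ is the minimum in (A.1) for the $N(\pm a,1)$ densities, so $\rho(a)<1/4$ for $a>0$.

Comparing $a^*$ with $a=0$ in (2.2) gives $\rho(a^*)\to1/4$, and hence $a^*\to0$. The maximizer is interior (KLQ, Lemma 3.3(ii)), so

$$
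2\rho(a^*)+(a^*+k/\sigma)\rho'(a^*)=0 .
$$

It follows that $ka^*/\sigma=1+O(a^{*2})$. Thus $k\lambda=1+O(k^{-2})$.

*Step 2: large $u$.* For $\tau\ge0$ we have $u\ge-1$ and $4R\le(k+\theta)^2\,\mathbb E\,G(\lambda\theta+\lambda\varepsilon)$. Choose $M\ge1$ such that $(1+u)^2G(u/4)\le1/2$ for all $u\ge M$. For such $u$ and large $k$, Chebyshev's inequality gives

$$
4R\le(k+\theta)^2\{G(u/4)+4\Pr(|\varepsilon|>\theta/2)\}\le k^2/2+64\sigma^2 .
$$

*Step 3: $-1\le u\le M$.* The function $G'$ is bounded, and $G''$ is bounded and Lipschitz with $G''(0)=2$. Taylor's formula, $\mathbb E\varepsilon=0$, dominated convergence and Step 1 give, uniformly in $u$,

$$
\mathbb E\,G(\lambda\theta+\lambda\varepsilon)=G(\lambda\theta)+\lambda^2\{\tfrac12\sigma^2G''(\lambda\theta)+o(1)\}=G(u)+k^{-2}\{\sigma^2+O(|u|)+o(1)\}.
$$

The function $\log\{(1+u)^2G(u)\}$ and its derivative vanish at zero. Its second derivative is at most $-2/(1+M)^2$ on $(-1,M]$. So $(1+u)^2G(u)\le1-bu^2$ on $[-1,M]$ for some $b>0$. Therefore

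$$
4R\le k^2-bk^2u^2+\sigma^2+O(|u|)+o(1)\le k^2+\sigma^2+o(1).
$$

**Statement (ii).** Let $T$ attain $U$. Then $\mathbb E_\theta(T-Y)=0$ and $\mathbb E_\theta|T-Y|\le C(1+|\theta|)$ for all $\theta$. Lemma B.3 gives $T=Y$ almost everywhere. So $U=\sigma^2$, and Theorem 3.1(ii) gives the expansion.

Now let $\delta_k$ have worst-case risk $V(k)+o(1)$, and put $T_k=k(2\delta_k-1)$. By (3.1), $\limsup\mathbb E_0T_k^2\le\sigma^2=\mathbb E_0Y^2$. Take any subsequence that converges weakly in $L^2(P_0)$. By Lemma B.1, convex combinations of its tails converge almost surely to a statistic attaining $U$, which must be $Y$. The weak limit is therefore $Y$. Weak convergence and the bound on the norms imply convergence in $L^2(P_0)$. ∎

### Proof of Theorem 3.3

**Statement (i), lower bound.** The segment $L(0,k)$ has value $k^2/4$, which settles the case $J=\infty$.

Let $J<\infty$. Then $\sqrt f$ has a weak derivative with squared $L^2$ norm $J/4$, so

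$$
\int\big(\sqrt{f(y-a)}-\sqrt{f(y+a)}\big)^2dy\le a^2J .
$$

Let $A$ and $B$ be the densities of the sample at $\theta=a$ and $\theta=-a$. Squared Hellinger distance is subadditive over products, so $\Delta\le\int(\sqrt A-\sqrt B)^2\le nJa^2$. Apply (A.1) to the uniform prior on the endpoints of $L(a,a+k)$. This gives $4H(k)\ge(k+a)^2(1-nJa^2)$. At $a=1/(nJk)$, the right-hand side is $k^2+1/(nJ)+o(1)$.

**Statement (i), upper bound.** If $b\le0$, then $|b|\le k$, and the constant rule $1/2$ has risk at most $k^2/4$ on $L(a,b)$. For $b>0$ the value is proportional to $b^2$. It therefore suffices to consider $b=a+k$.

Fix $v>1/(nJ)$. We use the variational formula of Huber (1964, Theorem 3):

$$
J=\sup_g\frac{(\mathbb E g'(\varepsilon))^2}{\mathbb E g(\varepsilon)^2},
$$

where $g$ ranges over compactly supported $C^1$ functions with $\mathbb Eg(\varepsilon)^2>0$. The formula also holds when $J=\infty$. Choose such a $g$ with $\mathbb Eg'(\varepsilon)=1$ and $\mathbb Eg(\varepsilon)^2<nv$. Set

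$$
Z=\frac1n\sum_ig(Y_i)-\mathbb Eg(\varepsilon),\qquad \mu(\theta)=\mathbb E_\theta Z,\qquad q(\theta)=\mathbb E_\theta Z^2 .
$$

Then $Z$ is bounded, $\mu$ and $q$ are $C^1$, $\mu(0)=0$, $\mu'(0)=1$ and $q(0)<v$.

*Case 1: small $a$.* Use $\delta=\frac12(1+aZ/v)$, which lies in $[0,1]$ for small $a$. At $\pm s(a,a+k)$ with $s\in[0,1]$, we have $4R=(k+a)^2s^2F_\pm(s)$, where

$$
F_\pm(s)=1\mp\frac{2a}v\mu(\pm sa)+\frac{a^2}{v^2}q(\pm sa).
$$

As $a\to0$, $F_\pm=1+O(a^2)$ and $F_\pm'=O(a^2)$ uniformly in $s$. Moreover,

$$
F_\pm(1)=1-\frac{a^2}{v}\Big\{2-\frac{q(0)}v+o(1)\Big\}.
$$

So there is $a_0>0$, independent of $k$, such that for $a\le a_0$ the function $s^2F_\pm(s)$ is increasing and $F_\pm(1)\le1-a^2/v$. For these $a$ and for $k^2>v$,

$$
4R\le(k+a)^2-\frac{k^2a^2}v\le k^2+\frac{vk^2}{k^2-v}=k^2+v+o(1).
$$

*Case 2: $a>a_0$.* Use $\delta=\frac12(1+[2Y_1/k])$. For $s\ge0$ we have $\theta=sa$ and $\tau=sk+\theta$. For large $k$, the following bounds hold.

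- If $\theta\le a_0/2$, then $s\le1/2$ and $4R\le\frac14(k+a_0)^2(1+4\sigma^2/k^2)$.
- If $a_0/2<\theta\le k/2$, then $4R\le(1+u)^2\{(k-2\theta)^2+4\sigma^2\}\le(k-a_0/2)^2+9\sigma^2$.
- If $k/2<\theta\le k$, then $1-[2Y_1/k]\le2|\varepsilon_1|/k$, so $4R\le16\sigma^2$.
- If $\theta>k$, then $4R\le16\theta^2\Pr(|\varepsilon_1|>\theta/2)\le64\sigma^2$.

Each bound is eventually below $k^2$. Hence $\limsup\{4H(k)-k^2\}\le v$. Let $v\downarrow1/(nJ)$.

**Statement (ii).** By statement (i) and Theorem 3.1, the limit is $\frac14\{U-1/(nJ)\}\ge0$. If $f$ is Gaussian, the sample mean gives $U\le\sigma^2/n=1/(nJ)$, so the limit is zero.

Conversely, suppose $U=1/(nJ)$, and let $T$ attain $U$. When $n=1$, the proof of Theorem 3.2 shows that $T=Y$ almost everywhere. If $J=\infty$, then $T=0$ almost surely under $P_0$. This contradicts $T=Y$ when $n=1$, and it contradicts unbiasedness when $f>0$. So $J<\infty$.

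Let $\psi=-f'/f$ and $S=\sum_i\psi(Y_i)$, and let $p_\theta$ be the density of the sample. A location family with finite information is differentiable in quadratic mean (Lehmann and Romano, 2005, Section 12.2). That is, $(\sqrt{p_\theta}-\sqrt{p_0})/\theta\to S\sqrt{p_0}/2$ in $L^2$ as $\theta\to0$.

The functions $T\sqrt{p_\theta}$ are bounded in $L^2$ as $\theta\to0$. They converge to $T\sqrt{p_0}$ in $L^2$ on each set $\{|T|\le N\}$, and hence weakly on the whole space. Unbiasedness now gives

$$
1=\int\frac{\sqrt{p_\theta}-\sqrt{p_0}}{\theta}\;T\,(\sqrt{p_\theta}+\sqrt{p_0})\ \longrightarrow\ \mathbb E_0[TS].
$$

Since $\mathbb E_0T^2\le1/(nJ)$ and $\mathbb E_0S^2=nJ$, the Cauchy–Schwarz inequality holds with equality. Thus $T=S/(nJ)$ almost surely under $P_0$.

For $n=1$, this says that $\psi(y)=Jy$ almost everywhere on $\{f>0\}$. For $n\ge2$, positivity of $f$ makes $T=S/(nJ)$ hold under every $P_\theta$. The summands of $S$ are independent and identically distributed, so

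$$
\mathbb E_\theta\psi(Y_1)=J\theta,\qquad \operatorname{Var}_\theta\psi(Y_1)=nJ^2\operatorname{Var}_\theta T\le C(1+\theta^2).
$$

Lemma B.3 again gives $\psi(y)=Jy$ almost everywhere. In both cases $f'(y)=-Jyf(y)$ almost everywhere, so $f$ is Gaussian. ∎

### Proof of Theorem 3.4

Let $\ell=\hat f'/\hat f$, which is continuous. If $\ell$ has the excluded form, then $\hat f(\xi)=\exp\int_0^\xi\ell$ extends to an entire function. All moments of $\varepsilon$ then exist, and the Taylor series of $\hat f$ gives $\mathbb E\cosh(t\varepsilon)<\infty$ for every $t$. This proves the sufficient condition in the theorem.

For the main claim, we construct an estimator that is unbiased at any $m$ given points and has a smaller mean square error than $Y$ near zero.

*Step 1: $\ell$ satisfies no suitable recurrence.* Let $S_h$ be the shift $(S_h\ell)(\xi)=\ell(\xi+h)$. For $z$ in the torus $\mathbb T^m=\{z\in\mathbb C^m:|z_j|=1\}$, put $D_{h,z}=\prod_{j=1}^m(S_h-z_j)$. We claim that, for some $h\in\{1,\sqrt2\}$, we have $D_{h,z}\ell\not\equiv0$ for every $z\in\mathbb T^m$.

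The argument is the classical one for translation-invariant spaces (Anselone and Korevaar, 1964). Suppose $D_{1,z}\ell\equiv0$ and $D_{\sqrt2,z'}\ell\equiv0$. Let $W$ be the span of the functions $S_{i+j\sqrt2}\,\ell$ with $0\le i,j<m$. Both recurrences can be solved forward and backward, so $W$ is invariant under shifts in $\mathbb Z+\sqrt2\,\mathbb Z$. This set is dense and $W$ is a finite-dimensional space of continuous functions, so $W$ is invariant under all shifts.

The shifts therefore act on $W$ as a continuous matrix group $e^{hA}$, and $\ell(h)=(e^{hA}\ell)(0)$. Since $D_{1,z}$ annihilates $W$, the eigenvalues of $e^A$ have modulus one. The eigenvalues of $A$ are thus purely imaginary, and $\ell$ has the excluded form. This contradiction proves the claim.

Fix such an $h$. By compactness of $\mathbb T^m$, there are a finite set $\Xi\subset\mathbb R$ and $\beta>0$ such that

$$
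\max_{\xi\in\Xi}|D_{h,z}\ell(\xi)|\ge\beta\qquad\text{for all }z\in\mathbb T^m .
$$

*Step 2: the estimator.* Take any $\theta_1,\dots,\theta_m$, not necessarily distinct. Put $z_j=e^{ih\theta_j}$ and choose $\xi\in\Xi$ with $|D_{h,z}\ell(\xi)|\ge\beta$. Write $\prod_j(x-z_j)=\sum_{l=0}^mc_lx^l$ and $\xi_l=\xi+lh$. Define

$$
g_0(y)=\sum_{l=0}^m\frac{c_l\,e^{i\xi_ly}}{\hat f(\xi_l)} .
$$

Then

$$
\mathbb E\,g_0(\theta+\varepsilon)=e^{i\xi\theta}\prod_j(e^{ih\theta}-z_j),\qquad \mathbb E[\varepsilon\, g_0(\theta+\varepsilon)]=-i\sum_lc_le^{i\xi_l\theta}\ell(\xi_l).
$$

The first expression vanishes at every $\theta_j$. The second has modulus at least $\beta$ at $\theta=0$. So, for a suitable $\zeta$ with $|\zeta|=1$, the real function $g=\operatorname{Re}(\zeta g_0)$ satisfies

$$
\mathbb E_{\theta_j}g(Y)=0,\qquad |g|\le C,\qquad \mathbb E[\varepsilon\,g(\theta+\varepsilon)]\le-\beta+C|\theta| .
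$$

The constant $C$ does not depend on $\theta_1,\dots,\theta_m$, because $\Xi$ is finite and $|c_l|\le2^m$.

Let $T=Y+tg(Y)$ with $t=\beta/(2C^2)$. Then $T$ is unbiased at every $\theta_j$, and

$$
\mathbb E_\theta(T-\theta)^2\le\sigma^2-2t\beta+2tC|\theta|+t^2C^2\le\sigma^2-\frac{\beta^2}{2C^2}+\theta^2 .
$$

*Step 3: the rule.* Apply Lemma B.2 to the experiment with $\Omega=\{\theta_1,\dots,\theta_m\}$, taking $\tilde\theta=T$ and $\gamma=1$. Since $|T-\theta|\le|\varepsilon|+tC$, the remainder in that lemma is uniform over the choice of points. Hence $4V_m(k)\le k^2+\sigma^2-\beta^2/(2C^2)+o(1)$. ∎

### Calculations for Example 3.1

Put $q=2/k$. The convolution of $f$ with the standard exponential density is $f(y)(\frac12+y_+)$. So $A=f*\nu$ equals $f(y)(1-q/2+qy_+)$. With $B(y)=A(-y)$,

$$
\Delta=\frac12\int\frac{q^2y^2f(y)}{2-q+q|y|}\,dy\le\frac{q^2}{2-q}=\frac2{k(k-1)} .
$$

By (A.1), the Bayes risk is $(1-\Delta)/(4N)$, where $N=\int(k+t)^{-2}\nu(dt)$. The inequality $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$ gives $k^2N\le1-4k^{-2}+12k^{-3}$. This proves (3.2). ∎

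### Calculations for Example 3.2

The function $Q$ is even and has period $h$, and $\sum_jf(y+jh)=1/h$. So $f$ is a density, and $\varepsilon$ is uniform modulo $h$.

Let $b=Q'/Q$. For every $\theta$, both $b(\theta+\varepsilon)$ and $b'(\theta+\varepsilon)$ have mean zero, and $\mathbb E\,b(\theta+\varepsilon)^2$ does not depend on $\theta$. The score is $\psi(y)=y+b(y)$. Hence $T=\psi(Y)$ is unbiased, and $J=\mathbb E\psi(\varepsilon)^2=\mathbb E\psi'(\varepsilon)=1$.

The variance

$$
v(\theta)=\operatorname{Var}_\theta T=\sigma^2+2\mathbb E[\varepsilon\, b(\theta+\varepsilon)]+\mathbb E\,b(\varepsilon)^2
$$

is even, with $v(0)=1$ and $|v''|\le2\sigma\sup|b''|$. By Poisson summation,

$$
Q(y)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/h^2}\cos(2\pi jy/h).
$$

Thus $\sigma\to1$ and $\sup|b''|\to0$ as $h\to0$. For small $h$ we obtain $v(\theta)\le1+2\theta^2$, so $U\le1$. Theorems 3.1 and 3.3(i) give $U\ge1/J=1$.

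Finally, $\mathbb E[\varepsilon\psi(\varepsilon)]=1$ and $\psi$ is not linear. The Cauchy–Schwarz inequality is therefore strict, and $\sigma^2>1$. ∎

## Appendix B: Additional technical results

**Lemma B.1.** *In a dominated experiment, let $c\in\mathbb R$ and let $T_j$ be statistics that are square integrable under every $P_\omega$. Suppose that $\mathbb E_\omega T_j\to\theta$ and $\limsup_j\mathbb E_\omega T_j^2\le c+3\theta^2$ for every $\omega$. Then there is an unbiased $T$ with $\operatorname{Var}_\omega T\le c+2\theta^2$ for every $\omega$. It is the almost sure limit, under every $P_\omega$, of finite convex combinations $\bar T_j$ of $T_j,T_{j+1},\dots$.*

*Proof.* A dominated family has a countable subfamily $\{P_{\omega_i}\}$ whose common null sets are null for the whole family (Halmos and Savage, 1949). Choose $q_i>0$ so small that $\bar P=\sum_iq_iP_{\omega_i}$ is finite and $(T_j)$ is bounded in $L^2(\bar P)$.

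A subsequence of $(T_j)$ converges weakly in $L^2(\bar P)$ to some $T$. By Mazur's lemma, convex combinations $\bar T_j$ of its tails converge to $T$ in norm. After passing to a further subsequence, they converge $\bar P$-almost everywhere, and hence almost surely under every $P_\omega$.

By convexity, $(\bar T_j)$ satisfies the same two moment conditions as $(T_j)$. Fatou's lemma gives $\mathbb E_\omega T^2\le c+3\theta^2$. Boundedness in $L^2(P_\omega)$ gives uniform integrability, so $\mathbb E_\omega T=\theta$. ∎

**Lemma B.2.** *Suppose Condition P holds. Let $T$ be unbiased with $\operatorname{Var}_\omega T\le c+(2-\gamma)\theta^2$ for all $\omega$, where $c\in\mathbb R$ and $0<\gamma\le1$. Then $4V(k)\le k^2+c+o(1)$. The remainder depends only on $c$, $\gamma$ and an upper bound for $r(\cdot)$ that is finite and vanishes at infinity.*

*Proof.* Put $s^2=r(0)$ and $e=\tilde\theta-\theta$. Choose $\eta\in(0,1/3)$ such that

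$$
9\eta^2+(1+3\eta)^2(2-\gamma)\le2-\gamma/2 . \tag{B.1}
$$

Let $w$ equal one on $[-\eta,\eta]$, equal zero outside $[-2\eta,2\eta]$, and be linear in between. Define

$$
T_k=\tilde\theta+w(\tilde\theta/k)(T-\tilde\theta),\qquad \delta=\tfrac12(1+[T_k/k]).
$$

For $\tau\ge0$ we have $u\ge-1$ and $4R\le(1+u)^2\,\mathbb E\,\Lambda(T_k)$, where $\Lambda(x)=k^2(1-[x/k])^2$. The function $\Lambda$ is $4k$-Lipschitz, and $\Lambda(x)\le\min\{4k^2,(k-x)_+^2\}$. All remainders below are uniform in $\omega$.

*Case 1: $|u|\le3\eta$.* The statistic $T^\circ=\tilde\theta+w(u)(T-\tilde\theta)$ has mean $\theta$ under $P_\omega$. Its variance is at most $w(u)\operatorname{Var}_\omega T+(1-w(u))s^2$. For large $k$ this is at most $c+(2-\gamma)\theta^2$, because $w(u)<1$ implies $|\theta|>\eta k$.

In $L^2(P_\omega)$ we have $\|T-\tilde\theta\|\le C(1+|\theta|)$, and

$$
\|w(\tilde\theta/k)-w(u)\|\le\begin{cases}r(\eta k/2)^{1/2}/(\eta k),&|\theta|\le\eta k/2,\\[2pt] s/(\eta k),&|\theta|>\eta k/2.\end{cases}
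$$

In either range, the Cauchy–Schwarz inequality gives $4k\,\mathbb E|T_k-T^\circ|=o(1)(1+\theta^2)$. Therefore

$$
4R\le(1+u)^2\big\{(k-\theta)^2+c+(2-\gamma)\theta^2+o(1)(1+\theta^2)\big\}.
$$

Now $(1+u)^2(k-\theta)^2=k^2-2\theta^2+u^2\theta^2$ and $(1+u)^2c=c+o(1)(1+\theta^2)$. By (B.1),

$$
4R\le k^2+c-\gamma\theta^2/2+o(1)(1+\theta^2)\le k^2+c+o(1).
$$

*Case 2: $|u|>3\eta$.* The event $|e|>|\theta|/3$ has probability at most $9r(\eta k)/\theta^2$. Its contribution to $4R$ is at most $36\{1+1/(3\eta)\}^2r(\eta k)=o(1)$.

Outside this event, $|\tilde\theta|>2\eta k$, so $T_k=\tilde\theta$. If $u\ge3/2$, then $\tilde\theta\ge k$ there and the loss is zero. If $-1\le u<3/2$, the contribution is at most

$$
(1+u)^2\,\mathbb E(k-\tilde\theta)_+^2\le(1+u)^2\{k(1-u)_++s\}^2\le\{(1-9\eta^2)k+5s/2\}^2 .
$$

The sum of the two contributions is below $k^2+c$ for large $k$. ∎

The last lemma is a weighted form of Wiener's Tauberian theorem. We include a short proof.

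**Lemma B.3.** *Let $f$ have finite variance, and suppose $\hat f$ has no real zeros. Let $g$ be measurable, with $\mathbb E|g(\theta+\varepsilon)|\le C(1+|\theta|)$ and $\mathbb E\,g(\theta+\varepsilon)=0$ for all $\theta$. Then $g=0$ almost everywhere.*

*Proof.* Choose $M$ with $\Pr(|\varepsilon|\le M)\ge1/2$. Integrating the first hypothesis over $\theta\in[y-M,y+1+M]$ gives $\int_y^{y+1}|g|\le C'(1+|y|)$. So $g$ is a tempered distribution.

Let $\chi$ be a Schwartz function whose Fourier transform $\hat\chi$ has compact support. Since $\hat f$ is $C^2$ and has no zeros, $\hat\chi/\hat f$ is $C^2$ with compact support. Its inverse transform $v$ satisfies $(1+x^2)v\in L^2$, and hence $\int(1+|x|)|v(x)|\,dx<\infty$. We have $\chi=v*f$, so Fubini's theorem gives

$$
\int g\chi=\int v(\theta)\,\mathbb E\,g(\theta+\varepsilon)\,d\theta=0 .
$$

Such functions $\chi$ are dense in the Schwartz space. Hence $g=0$ almost everywhere. ∎
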